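\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}

\title{A Short Proof of the Asymptotic Achievability of the Cram\'er-Rao Bound\\ for Gaussian Compressive Sampling with Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Babadi, Kalouptsidis and Tarokh \cite{babadi,comment} showed that the mean squared error of the joint typicality decoder approaches the genie-aided Cram\'er-Rao bound. Their theorem concerns Gaussian measurements of a signal whose sparsity $L$ is proportional to its length, whose energy is polynomially bounded, and whose smallest nonzero modulus $\mu$ satisfies $L\mu^4/\log L\to\infty$. It requires more than $CL$ measurements, for an explicit constant $C>9$.

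This note gives a short, self-contained proof for the same decoder and the same signals. The proof uses only the chi-square distribution, a geometric series and the Cauchy-Schwarz inequality. It also shows that $C$ can be replaced by $1$, the number of measurements being any fixed multiple of $L$ larger than $L$.

\section{Introduction}

We observe
\begin{equation}\label{model}
\by=\bA\bx+\bn ,
\end{equation}
where $\bx$ is a deterministic vector of length $M$ whose support $\cI$ has $L$ elements. The known $N\times M$ matrix $\bA$ has i.i.d.\ $\mathcal N(0,1)$ entries, and the noise $\bn\sim\mathcal N(0,\sigma^2\mathbf I_N)$ is independent of $\bA$. The signal may be real or complex. The noise may be real or circularly symmetric complex, and in the latter case $\bA$ may be circularly symmetric complex as well. We let $M\to\infty$, with $\bx$ depending on $M$, while
\[
\sigma>0,\qquad \alpha:=L/N,\qquad \beta:=M/L>1
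\]
stay fixed.

The benchmark is the genie-aided estimator (GAE), which is told $\cI$. Haupt and Nowak \cite{nowak} and Cand\`es and Tao \cite{candes} came within a factor of order $\log M$ of its mean squared error (MSE) without knowing $\cI$. Babadi, Kalouptsidis and Tarokh \cite{babadi} removed this factor, under the conditions above, by using the exponential-time joint typicality decoder of Ak\c{c}akaya and Tarokh \cite{mehmet}. A corrected proof appears in \cite{comment}. Niazadeh, Babaie-Zadeh and Jutten \cite{niazadeh} adapted the argument of \cite{babadi} to matrices satisfying a concentration inequality.

The proof in \cite{comment} has two laborious parts. The first bounds the error made on a wrong support. It uses deviation inequalities for the extreme eigenvalues of Gaussian submatrices, a restricted ensemble of matrices, and norm estimates for blocks of Gram matrices. The second sums over the wrong supports. It requires showing that an entropy term minus an error exponent is largest at an endpoint, which takes three lemmas of \cite{mehmet} on the first two derivatives of that function and the roots of a quartic.

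We need neither part. A wrong support that misses $k$ indices can be typical only if a certain normalized chi-square variable is either below a small constant or below $1$ by an amount proportional to $k$. The first event is so unlikely that we can afford to count all $2^M$ subsets. The second leads to a geometric series. The total is smaller than every power of $L$, even after taking the square root of each term. Any polynomial bound on the fourth moment of the error is therefore enough, and we obtain one by looking at a single coordinate. The argument bounds the difference between the MSE and the Cram\'er-Rao bound from both sides, so it does not need the decoder to be unbiased.

Several ingredients come from earlier work. The decoder, its threshold, the chi-square law of the residual and the grouping of supports by $k$ are in \cite{mehmet}; see also Wainwright \cite{wainwright}. Other tail bounds for this decoder were derived in \cite{niazadeh,park}. Rahnama Rad \cite{rad} used an error exponent that grows with the missed signal energy to prove almost sure support recovery by the minimum-residual decoder, again through an endpoint maximization. The same growth is what makes our first event so unlikely. Treating omitted Gaussian regressors as extra noise is classical \cite{breiman}, and mean errors of least squares on a fixed support are computed in \cite{gribonval,coluccia}. The formula we use for one coordinate is that of Frisch and Waugh \cite{frisch}. Our contribution is the short route from these ingredients to the theorem.

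Section \ref{main_result} contains the statement, and Section \ref{sec_proof} the definition of the decoder and the proof.

\section{Main Result}\label{main_result}

Let $\bA_\cJ$ and $\bx_\cJ$ denote the columns of $\bA$ and the entries of $\bx$ indexed by a set $\cJ$. The Cram\'er-Rao bound of the GAE is the usual one for a Gaussian linear model,
\[
e_G^{(M)}:=\sigma^2\operatorname{Tr}\big((\bA_\cI^*\bA_\cI)^{-1}\big).
\]
Let $\hat\bx$ be the output of the joint typicality decoder with threshold $\delta$ (Definition \ref{decoder}), and let $e_\delta^{(M)}:=\EE_\bn\|\hat\bx-\bx\|^2$ be its MSE. Both $e_G^{(M)}$ and $e_\delta^{(M)}$ are functions of $\bA$.

\begin{thm}[Main Theorem]\label{main}
In the model (\ref{model}), put $\mu:=\min_{i\in\cI}|x_i|$ and assume that
\begin{itemize}
\item $L\mu^4/\log L\to\infty$,
\item $\|\bx\|^2=O(L^\kappa)$ for some constant $\kappa$,
\item $\alpha<1$.
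\end{itemize}
Fix $0<\zeta<1$ and take $\delta:=\zeta\mu^2(N-L)/N$. Then, for every $p>0$,
\begin{equation}\label{claim}
\EE_\bA\big|e_\delta^{(M)}-e_G^{(M)}\big|=O(L^{-p}).
\end{equation}
Consequently, for all large $M$, we have $|e_\delta^{(M)}-e_G^{(M)}|\le L^{-p}$ with probability at least $1-L^{-p}$. Moreover, for any joint distribution of the matrices of different sizes,
\[
\limsup_M\big|e_\delta^{(M)}-e_G^{(M)}\big|=0\qquad\mbox{almost surely.}
\]
\end{thm}

This contains the Main Theorem of \cite{comment}. There $\beta>2$, the threshold is the same with $2/3<\zeta<1$, and the third hypothesis is the stronger condition $1/\alpha>\max\{18\kappa\sigma^4+1,\ 9+4\log(\beta-1)\}$.

\section{Proof of the Main Theorem}\label{sec_proof}

We work with real scalars until the last paragraph of the proof, which covers the complex cases. Put $m:=N-L$. This is a fixed positive multiple of $L$, so we may assume $m\ge4$. A sequence is called \emph{negligible} if it is $O(L^{-p})$ for every $p$.

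Throughout, $\cJ$ is an $L$-element subset of $\{1,\dots,M\}$. Almost surely every $\bA_\cJ$ has rank $L$, because a Gaussian column lies in a given proper subspace with probability zero. Let $\hat\bx^{(\cJ)}$ be the least squares estimate on $\cJ$, equal to $(\bA_\cJ^*\bA_\cJ)^{-1}\bA_\cJ^*\by$ on $\cJ$ and to zero elsewhere. Its residual is $\by-\bA\hat\bx^{(\cJ)}=\Pi_\cJ^\perp\by$, where $\Pi_\cJ^\perp$ projects onto the $m$-dimensional orthogonal complement of the columns of $\bA_\cJ$.

\begin{defn}[Joint Typicality Decoder \cite{mehmet,comment}]\label{decoder}
A set $\cJ$ is $\delta$-jointly typical with $\by$ when the event
\[
E_\cJ:=\Big\{\Big|\frac1N\|\Pi_\cJ^\perp\by\|^2-\frac mN\sigma^2\Big|<\delta\Big\}
\]
occurs. If there are typical sets, the decoder selects one of them, $\cJ$, by an arbitrary measurable rule and returns $\hat\bx=\hat\bx^{(\cJ)}$. Otherwise it returns $\hat\bx=\mathbf 0$.
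\end{defn}

We first record the standard Chernoff bounds for a chi-square variable.

\begin{lem}\label{tails}
If $mZ\sim\chi^2_m$ and $0<t<1$, then
\[
\PP(Z\le t)\le(et)^{m/2},\qquad
\PP(Z\le1-t)\le e^{-mt^2/16},\qquad
\PP(Z\ge1+t)\le e^{-mt^2/16}.
\]
The second bound also holds for $t\ge1$.
\end{lem}

\begin{proof}
For $\theta<1$ we have $\EE e^{\theta mZ/2}=(1-\theta)^{-m/2}$. Markov's inequality with $\theta=1-1/r$ shows that $(re^{1-r})^{m/2}$ bounds $\PP(Z\le r)$ when $0<r<1$, and $\PP(Z\ge r)$ when $r>1$. Now $re^{1-r}\le er$, and Taylor's theorem gives $\log r+1-r\le-(r-1)^2/8$ for $0<r\le2$. For $t\ge 1$ the second probability is zero.
\end{proof}

The next lemma describes least squares on one fixed set. Define
\[
v_\cJ:=\sigma^2+\|\bx_{\cI\setminus\cJ}\|^2,\qquad
Z_\cJ:=\frac{\|\Pi_\cJ^\perp\by\|^2}{m\,v_\cJ},\qquad
D_\cJ:=\|\hat\bx^{(\cJ)}-\bx\|^2 .
\]

\begin{lem}\label{fixed}
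For every $\cJ$, we have $mZ_\cJ\sim\chi_m^2$ and $(\EE D_\cJ^2)^{1/2}\le B:=(L+1)(\sigma^2+\|\bx\|^2)$.
\end{lem}

\begin{proof}
Write $\by=\bA_\cJ\bx_\cJ+\bw$. The vector $\bw=\bA_{\cI\setminus\cJ}\bx_{\cI\setminus\cJ}+\bn$ is $\mathcal N(0,v_\cJ\mathbf I_N)$ and independent of $\bA_\cJ$. Since $\Pi_\cJ^\perp\by=\Pi_\cJ^\perp\bw$, conditioning on $\bA_\cJ$ proves the first claim.

Fix $j\in\cJ$, and let $\bu$ be the component of column $j$ orthogonal to the other $L-1$ columns of $\bA_\cJ$. Then $\|\bu\|^2\sim\chi^2_{m+1}$. Multiplying $\bA_\cJ(\hat\bx^{(\cJ)}_\cJ-\bx_\cJ)=\bw-\Pi_\cJ^\perp\bw$ by $\bu^*$ gives
\[
\hat x^{(\cJ)}_j-x_j=\bu^*\bw/\|\bu\|^2 .
\]
Given $\bA_\cJ$, this is $\mathcal N(0,v_\cJ/\|\bu\|^2)$. Hence
\[
\EE\big|\hat x^{(\cJ)}_j-x_j\big|^4=3v_\cJ^2\,\EE\|\bu\|^{-4}=\frac{3v_\cJ^2}{(m-1)(m-3)}\le v_\cJ^2 .
\]
As $D_\cJ=\|\bx_{\cI\setminus\cJ}\|^2+\sum_{j\in\cJ}|\hat x^{(\cJ)}_j-x_j|^2$, Minkowski's inequality gives $(\EE D_\cJ^2)^{1/2}\le(L+1)v_\cJ\le B$.
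\end{proof}

We now sum over the events that can make the decoder fail.

\begin{lem}\label{sum}
The quantity $S:=\PP(E_\cI^c)^{1/2}+\sum_{\cJ\ne\cI}\PP(E_\cJ)^{1/2}$ is negligible.
\end{lem}

\begin{proof}
Set
\[
\eta:=\frac{\zeta(1-\zeta)\mu^2}{\sigma^2+\mu^2},\qquad
\tau:=e^{-1}4^{-4M/m},\qquad
q:=e^{-m\tau^2\eta^2/32}.
\]
All three lie in $(0,1)$, and $\tau$ is a constant because $M/m$ is fixed. Since $\eta$ is at least a constant times $\min\{1,\mu^2\}$, the first hypothesis gives $m\eta^2/\log L\to\infty$. Thus $q$ is negligible.

By the choice of $\delta$, the event $E_\cJ$ is $\{|v_\cJ Z_\cJ-\sigma^2|<\zeta\mu^2\}$. On $E_\cI^c$ we therefore have $|Z_\cI-1|\ge\zeta\mu^2/\sigma^2\ge\eta$, so $\PP(E_\cI^c)\le2q^2$ by Lemmas \ref{tails} and \ref{fixed}.

Let $k:=|\cI\setminus\cJ|\ge1$. Then $v_\cJ\ge\sigma^2+k\mu^2$ and $k-\zeta\ge k(1-\zeta)$, so on $E_\cJ$
\[
Z_\cJ<\frac{\sigma^2+\zeta\mu^2}{\sigma^2+k\mu^2}\le\frac1{1+k\eta},
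\qquad\mbox{that is,}\qquad Z_\cJ<1-k\eta Z_\cJ .
\]
Hence either $Z_\cJ\le\tau$ or $Z_\cJ\le1-k\eta\tau$, and Lemma \ref{tails} gives
\[
\PP(E_\cJ)\le(e\tau)^{m/2}+e^{-mk^2\eta^2\tau^2/16}\le4^{-2M}+q^{2k}.
\]
There are at most $2^M$ sets $\cJ$ in all. At most $M^{2k}$ of them have a given value of $k$, since each arises from $\cI$ by removing $k$ indices and adding $k$ others. Therefore
\[
S\le2q+2^{-M}+\sum_{k\ge1}(M^2q)^k ,
\]
which is negligible because $M^2q$ is.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
Let $D:=\|\hat\bx-\bx\|^2$, so that $\EE_\bn D=e_\delta^{(M)}$. On the true support,
\[
\EE_\bn D_\cI=\EE_\bn\big\|(\bA_\cI^*\bA_\cI)^{-1}\bA_\cI^*\bn\big\|^2=e_G^{(M)} .
\]
If the decoder selects $\cI$, then $D=D_\cI$. If it selects some $\cJ\ne\cI$, then $E_\cJ$ occurs and $D=D_\cJ$. If it selects nothing, then $E_\cI^c$ occurs and $D=\|\bx\|^2$. In every case, with $\II$ denoting an indicator,
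\[
|D-D_\cI|\le\big(\|\bx\|^2+D_\cI\big)\,\II(E_\cI^c)+\sum_{\cJ\ne\cI}\big(D_\cJ+D_\cI\big)\,\II(E_\cJ).
\]
Take expectations over $\bA$ and $\bn$, and apply the Cauchy-Schwarz inequality to each term. By Lemma \ref{fixed},
\[
\EE_\bA\big|e_\delta^{(M)}-e_G^{(M)}\big|\le\EE|D-D_\cI|\le2BS .
\]
The second hypothesis makes $B$ polynomially bounded, and $S$ is negligible by Lemma \ref{sum}. This proves (\ref{claim}). The probability bound follows from Markov's inequality and (\ref{claim}) with $2p+1$ in place of $p$. Taking $p=2$ in that bound, the Borel-Cantelli lemma gives the almost sure limit.

It remains to cover complex scalars. The entries of $\bw$ are then i.i.d.\ centered Gaussian vectors in $\mathbb C=\mathbb R^2$, whose covariance has eigenvalues $\lambda v_\cJ$ and $(1-\lambda)v_\cJ$ for some $\lambda\in[0,1]$. The law of $\bw$ is orthogonally invariant when $\bA$ is real, and unitarily invariant when $\bA$ is complex. Consider the three variables of Lemma \ref{fixed},
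\[
mZ_\cJ,\qquad \|\bu\|^2,\qquad \frac{|\bu^*\bw|^2}{v_\cJ\|\bu\|^2}\ \mbox{ given }\bA_\cJ ,
\]
which were $\chi^2_d$ with $d=m$, $m+1$ and $1$, respectively. By invariance, each is now distributed as a fixed convex combination $X$ of two independent $\chi^2_d$ variables, with the same $d$. Thus $\EE f(X)\le\EE f(\chi^2_d)$ for every nonnegative convex $f$ on $(0,\infty)$. We used these three laws only to bound from above the means of $e^{\theta X/2}$, $X^{-2}$ and $X^2$, all of which are convex. The identity $\EE_\bn D_\cI=e_G^{(M)}$ uses only $\EE\,\bn\bn^*=\sigma^2\mathbf I_N$. So all the bounds above remain valid.
\end{proof}

\textbf{Remark.} We have not optimized the constants. In particular $\tau$ is very small, so the proof gives a poor estimate of how large $M$ must be. The range of $\alpha$, however, is the whole range in which the problem is meaningful: for $N=L$ every set is typical, and for $N<L$ the matrix $\bA_\cI^*\bA_\cI$ is singular.

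\end{document}
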